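# The optimal sample complexity of active learning with arbitrary data via dual Christoffel functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed for agnostic active learning in a finite-dimensional linear space from arbitrary linear data, which may be vector-valued and multimodal. Existing guarantees involve the integral $\kappa$ of the generalized Christoffel function. We show that the right quantity is a smaller number $\kappa_\epsilon$, obtained by minimizing this integral over dual bases of norm at most $\sqrt{1+\epsilon}$. For every problem, any adaptive method whose mean squared error is within a factor $1+\epsilon$ of the best possible needs at least $\kappa_\epsilon/\epsilon$ samples. Conversely, for $\epsilon\le1$, a nonadaptive linear method attains the factor $1+2\epsilon$ with $O(\kappa_\epsilon(1/\epsilon+\log 2p))$ samples, where $p$ is the dimension of one measurement. The logarithm cannot be removed. Both Christoffel sampling and weighted least squares can need polynomially many samples where a constant number suffices. For polynomial regression in $d$ variables, we find the sharp accuracy threshold above which gradient data reduces the sample complexity by a factor of nearly $d$.

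## 1 Introduction

In active regression, one approximates an unknown function $y\in L^2_\rho(D)$ by an element of an $n$-dimensional space $\mathbb F$, using values of $y$ at points of one's own choosing. The usual method draws the points $\theta_i$ with density proportional to the Christoffel function of $\mathbb F$ and computes a weighted least-squares fit

$$\hat f\in\operatorname*{argmin}_{f\in\mathbb F}\ \sum_{i=1}^m w_i\,\|y(\theta_i)-f(\theta_i)\|^2. \tag{1.1}$$

For scalar data, $O(n\log n)$ samples suffice [8], and counting dimensions shows that this is nearly optimal. In this paper we find the optimal number of samples, and a method attaining it, when the data is vector-valued or multimodal.

### 1.1 Motivations

A single experiment often returns many numbers: a function value with its gradient, a line of Fourier coefficients, or the readings of several sensors. Adcock, Cardenas and Dexter [1] introduced a framework, CS4ML, that covers all such data. They defined a generalized Christoffel function, with integral $\kappa$, and proved that *Christoffel Sampling (CS)* followed by (1.1) succeeds with $O(\kappa\log n)$ samples.

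Their sampling measure optimizes a sufficient condition, and they leave open whether other strategies do better. Counting dimensions no longer decides this. If a sample has $p$ components, it gives the lower bound $n/p$, whereas $\kappa$ can lie anywhere between $n/p$ and $n$. This factor of $p$ is the entire potential benefit of vector-valued data. For example, the guarantee in [1] for gradient-augmented polynomial regression has the same order, $n\log n$, as the guarantee without gradients.

### 1.2 Contributions

We introduce *dual Christoffel functions* and an associated number $\kappa_\epsilon$, which is the value of a convex program. We prove the following.

1. For every linear space and every type of data, $\kappa_\epsilon/\epsilon$ samples are necessary for relative excess error $\epsilon$, even for adaptive, nonlinear methods.
2. A nonadaptive linear method, *Dual Christoffel Sampling (DCS)*, matches this bound up to absolute constants and an additive term $\kappa_\epsilon\log(2p)$. This term is necessary in general.
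3. The number $\kappa$ of [1] is exactly the limiting constant as $\epsilon\to0$. At fixed accuracy, however, CS can be worse than optimal by a factor of order $n$. The fit (1.1) can be worse by a factor of order $\sqrt n$, whatever points and weights are used.
4. For gradient-augmented regression with polynomials of degree $k\ge d$ in $d$ Gaussian variables, the sample complexity falls from order $n$ to roughly $n/d$ as $\epsilon$ crosses $k/(k+d)$.

The characterization extends to convex model classes. We also give a lower bound for general nonlinear classes and an upper bound for sparse regression. Earlier work is discussed in Appendix A.

## 2 The framework and main results

### 2.1 Main definitions

Let $D$ be a standard Borel space with a $\sigma$-finite measure $\rho$, and let $\mathbb Y$ be a real separable Hilbert space. Set

$$\mathbb H=L^2(D\times[0,1],\,\mathrm d\rho\,\mathrm d\omega;\,\mathbb Y),$$

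and let $\mathbb H_0=L^2_\rho(D;\mathbb Y)$ be the subspace of functions that do not depend on $\omega$. A *data source* is a pointwise defined function $y\in\mathbb H$. The *approximation space* is a known set $\mathbb F\subseteq\mathbb H_0$.

**Assumption 2.1 (Active learning).** We may sample at any $\theta\in D$. The sample is $y(\theta,\omega)$, where $\omega$ is uniform on $[0,1]$ and independent of everything before it.

Thus $\omega$ models random noise, and deterministic data corresponds to $y\in\mathbb H_0$. No relation between $y$ and $\mathbb F$ is assumed.

**Definition 2.2 (Optimal sample complexity).** A *learner* is a measurable, possibly randomized rule that chooses sample points one at a time, stops almost surely and returns $\hat f\in\mathbb F$. Its choices may depend on earlier samples. It is *$\epsilon$-accurate* if

$$\mathbb E\|y-\hat f\|^2\le(1+\epsilon)\operatorname{dist}(y,\mathbb F)^2\qquad\text{for every }y\in\mathbb H. \tag{2.1}$$

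We write $m^\star(\epsilon)$ for the infimum, over all $\epsilon$-accurate learners, of the worst-case expected number of samples.

**Example 2.3 (The CS4ML setting).** In [1], an object $f^*$ in a Hilbert space $\mathbb X$ is observed through linear operators $L_c(\theta)$, where $\theta\in D_c$ and $c=1,\dots,C$. Let $D$ be the disjoint union of the $D_c$ and $\mathbb Y$ the Hilbert direct sum of the measurement spaces, with complex spaces regarded as real. Identify each object $f$ with its data $\theta\mapsto L_c(\theta)(f)$. The nondegeneracy assumption of [1] says that this identification multiplies squared norms by a factor in $[\alpha,\beta]$. For noiseless data, (2.1) therefore gives

$$\mathbb E\|f^*-\hat f\|_{\mathbb X}^2\le(1+\epsilon)(\beta/\alpha)\inf_{f\in\mathbb F}\|f^*-f\|^2_{\mathbb X}.$$

Except in Section 4.3, $\mathbb F$ is a linear space of dimension $n\ge1$. Fix an isometry $L:\mathbb R^n\to\mathbb H_0$ with range $\mathbb F$, and let $P=LL^*$ be the orthogonal projection of $\mathbb H$ onto $\mathbb F$. Then (2.1) is equivalent to $\mathbb E\|\hat f-Py\|^2\le\epsilon\operatorname{dist}(y,\mathbb F)^2$.

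For a linear map $A:\mathbb R^n\to\mathbb H_0$, we write $A(\theta):\mathbb R^n\to\mathbb Y$ for its value at $\theta$. The operator, Hilbert–Schmidt and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The dimension of one measurement is

$$p=\operatorname*{ess\,sup}_{\theta}\ \operatorname{rank}L(\theta)\le\min\{n,\dim\mathbb Y\}.$$

Constants in $\lesssim$ and $\asymp$ are absolute unless a subscript is shown.

### 2.2 Summary of main results

**Definition 2.4 (Dual Christoffel function).** For a linear map $A$ from a Euclidean space to $\mathbb H_0$, let

$$K(A)(\theta)=\|A(\theta)\|^2,\qquad \kappa(A)=\int_D K(A)\,\mathrm d\rho .$$

Given $\epsilon\ge0$, we call $R:\mathbb R^n\to\mathbb H_0$ an *$\epsilon$-dual* of $\mathbb F$ if

$$R^*L=I,\qquad \|R-L\|^2\le\epsilon .$$

We then call $K(R)$ a *dual Christoffel function*. Finally, we set

$$\kappa_\epsilon(\mathbb F)=\min\{\kappa(R): R\text{ is an }\epsilon\text{-dual of }\mathbb F\}.$$

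The columns of $R$ are biorthogonal to an orthonormal basis of $\mathbb F$, but they need not belong to $\mathbb F$. Given $R^*L=I$, the second condition is equivalent to $\|R\|^2\le1+\epsilon$. For finite $D$ and finite-dimensional $\mathbb Y$, the minimization is a semidefinite program.

The only $0$-dual is $L$, and $K(L)$ is the generalized Christoffel function of [1]. We write $\kappa(\mathbb F)=\kappa(L)$. In general,

$$1\le n/p\le\kappa_\epsilon(\mathbb F)\le\kappa(\mathbb F)\le n. \tag{2.2}$$

**Theorem 2.5.** *Let $\mathbb F\subseteq\mathbb H_0$ be any $n$-dimensional space, and write $\kappa_\epsilon=\kappa_\epsilon(\mathbb F)$.*

*(i) For every $\epsilon>0$,*
$$m^\star(\epsilon)\ge\kappa_\epsilon/\epsilon .$$

*(ii) For every $0<\epsilon\le1$, there is a nonadaptive, linear, $2\epsilon$-accurate learner whose number of samples always satisfies*
$$m\lesssim\kappa_\epsilon\Big(\frac1\epsilon+\log\frac{2n}{\kappa_\epsilon}\Big)\le\kappa_\epsilon\Big(\frac1\epsilon+\log(2p)\Big).$$

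*(iii) $\lim_{\epsilon\to0}\epsilon\, m^\star(\epsilon)=\kappa(\mathbb F)$.*

In particular, whenever $\epsilon\le\min\{1,1/\log(2p)\}$,

$$m^\star(2\epsilon)\lesssim\kappa_\epsilon/\epsilon\le m^\star(\epsilon).$$

For every $\epsilon\le 1$, the same holds up to a factor $\log(2p)$. These bounds apply to each individual problem. Some slack in $\epsilon$ is natural, because $m^\star$ can change abruptly with $\epsilon$ (Theorem 3.1). Theorem 4.5 allows any slack and also covers $\epsilon>1$.

If $p=1$, then $\kappa_\epsilon=n$ and we recover the known order $n/\epsilon$ [7]. Part (ii) and Proposition 3.4 also settle the question in [1] of removing the logarithm. The bound $\kappa\log n$ can always be replaced by $\kappa\log(2p)$, and no better bound in terms of $\kappa$ and $p$ is possible.

## 3 Examples

The statements in this section are proved in Appendix B.

### 3.1 Polynomial regression with gradient-augmented data

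Let $\rho$ be the standard Gaussian measure on $D=\mathbb R^d$, let $\mathbb Y=\mathbb R^{d+1}$, and let

$$\mathbb F=\{(f,\nabla f): f\text{ is a polynomial of total degree at most }k\},\qquad n=\binom{d+k}{d}.$$

The error is then measured in $H^1_\rho$, as in the first example of [1].

**Theorem 3.1 (The value of gradient data).** *Let $k\ge d\ge 1$, $\epsilon_*=k/(k+d)$ and $0<\sigma<1/2$. Then $\kappa(\mathbb F)\asymp n$, and*

$$m^\star(\epsilon_*-\sigma)\asymp_\sigma n,\qquad \frac nd\lesssim m^\star(\epsilon_*+\sigma)\lesssim_\sigma\frac nd\log(2d).$$

Thus $O((n/d)\log(2d))$ samples give a mean squared $H^1_\rho$-error at most three times the best possible. The Christoffel function does not detect this gain. The radial derivative is one of the $d+1$ components of a sample, but it carries a constant fraction of the energy, and this makes $\kappa$ large. A good dual discards the radial component, at the price of a bias of about $\epsilon_*$.

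### 3.2 Suboptimality of Christoffel sampling and of least squares

DCS changes both the sampling measure and the estimator. Each change is necessary.

**Proposition 3.2 (The measure).** *For every $n$ and $0<\epsilon\le1$, there is an $n$-dimensional space with $m^\star(2\epsilon)\le2+1/\epsilon$ for which the following holds. With probability at least $1/2$, the values at $m\le\epsilon n/2$ independent CS points do not determine the elements of $\mathbb F$.*

**Proposition 3.3 (The estimator).** *For every $n\ge2$, there are an $n$-dimensional space with $m^\star(9)\le2$ and a source $y\in\mathbb H_0$ such that, for all $m$ points and all positive weights, the fit (1.1) satisfies*

$$\|y-\hat f\|\ge\Big(\frac1m\sqrt{\frac{n-1}3}-1\Big)\operatorname{dist}(y,\mathbb F).$$

### 3.3 Necessity of the logarithm

**Proposition 3.4.** *For all $r,k\in\mathbb N$, there is a space with $p=2^{k-1}$ such that, for every $\epsilon>0$, we have $r\le\kappa_\epsilon(\mathbb F)\le\kappa(\mathbb F)\le2r$ and $m^\star(\epsilon)\ge r\log_2(2p)$.*

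## 4 Theoretical analysis

We now state the results behind Theorem 2.5. They are proved in Appendix C.

### 4.1 Lower bounds

The first step converts the absence of a good dual into a certificate. For $T:\mathbb R^n\to\mathbb H_0$, write

$$T_\perp=(I-P)T,\qquad \tau(T)=\Big(\int_D\|T(\theta)\|_1^2\,\mathrm d\rho(\theta)\Big)^{1/2}.$$

**Lemma 4.1 (Certificate).** *If $\epsilon>0$ and $0<m<\kappa_\epsilon(\mathbb F)/\epsilon$, then there is a $T$ such that*

$$\operatorname{tr}(L^*T)>\sqrt\epsilon\,\big(\|T_\perp\|_1+\sqrt m\,\tau(T)\big). \tag{4.1}$$

The certificate defines a hard random data source. Its mean lies in the range of $T$, which is generally different from $\mathbb F$. Its noise is shaped so that no point of $D$ gives more than a fixed amount of information. This is why the bound holds for adaptive learners.

**Theorem 4.2 (Hard data source).** *Let $\epsilon>0$ and $0<m<\kappa_\epsilon(\mathbb F)/\epsilon$. There are a random data source $y$ with $\mathbb E\|y\|^2<\infty$ and a number $\gamma>0$ such that every learner taking at most $m$ samples on average satisfies*

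$$\mathbb E\|\hat f-Py\|^2\ge\epsilon\,\mathbb E\operatorname{dist}(y,\mathbb F)^2+\gamma .$$

Random noise is not essential to this conclusion.

**Proposition 4.3 (Deterministic data).** *Suppose that, for every $y\in\mathbb H_0$, a learner satisfies the inequality in (2.1) and takes at most $m$ samples in expectation. Then $m\ge\kappa_{1+\epsilon}(\mathbb F)/(1+\epsilon)$. If $\rho$ has no atoms, then $m\ge\kappa_\epsilon(\mathbb F)/\epsilon$.*

For example, in Fourier imaging along lines as formulated in [1], every element of $\mathbb H_0$ is the data of a complex image. The first bound then holds for noiseless measurements.

### 4.2 Dual Christoffel sampling

Let $A\ne0$ be a linear map from a Euclidean space to $\mathbb H_0$. A *batch* of size $b$ for $A$ consists of independent points $\Theta_1,\dots,\Theta_b$ with distribution $K(A)\,\mathrm d\rho/\kappa(A)$. It defines the estimator

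$$Qy=\frac1b\sum_{i=1}^b\frac{\kappa(A)}{K(A)(\Theta_i)}\,A(\Theta_i)^*y(\Theta_i,\omega_i). \tag{4.2}$$

Each summand has mean $A^*y$ and second moment at most $\kappa(A)\|y\|^2$. Hence

$$\mathbb EQy=A^*y,\qquad \mathbb E\|Qy-A^*y\|^2\le\frac{\kappa(A)}b\|y\|^2. \tag{4.3}$$

DCS maintains a coefficient vector $c\in\mathbb R^n$ and a subspace $U\subseteq\mathbb R^n$ of directions not yet resolved. It uses two kinds of step, each with a fresh batch. Below, $R$ is an $\epsilon$-dual, and $R_U$, $L_U$ denote restrictions to $U$.

*Reduction step.* Let $q=\kappa(R_U)/b$. Draw batches for $R_U$ until the map $G=QL_U:U\to U$ satisfies $\|G-I\|_2^2\le2q\dim U$. This test uses no data, so only the accepted batch is sampled. Let $U'$ be the span of the right singular vectors of $G$ with singular values below $1/2$. Let $G^\ddagger$ be the pseudoinverse of $G$ after those singular values are set to zero. Replace $U$ by $U'$, and replace $c$ by
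$$c'=c+G^\ddagger Q(y-Lc).$$

*Refinement step.* Let $q=\kappa(R)/b$. Draw one batch for $R$, and replace $c$ by
$$c'=c+Q(y-Lc).$$

**Lemma 4.4 (One step).** *A reduction step satisfies $\dim U'\le8q\dim U$ and*

$$\mathbb E\operatorname{dist}(y-Lc',LU')^2\le(1+8\epsilon+8q)\operatorname{dist}(y-Lc,LU)^2. \tag{4.4}$$

*A refinement step satisfies*

$$\mathbb E\|y-Lc'\|^2\le(1+\epsilon)\operatorname{dist}(y,\mathbb F)^2+q\,\|y-Lc\|^2. \tag{4.5}$$

Reduction makes the method exact on $\mathbb F$ but amplifies the error. Refinement then removes the amplification.

**Algorithm 1 (DCS).** The input is an $\epsilon$-dual $R$ with $\kappa(R)\le n$ and a number $\eta>0$. Set $c=0$, $U=\mathbb R^n$ and $J=\lceil\log_2(n/\kappa(R))\rceil$.

1. Perform $J$ reduction steps with $b=\lceil16\kappa(R)\rceil$, stopping early if $U=\{0\}$.
2. For $i=0,1,\dots$, until $U=\{0\}$, perform a reduction step with the $0$-dual $L$ in place of $R$ and with $b=2^{i+5}\dim U$.
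3. Perform $\lceil1+J\log_2(2+8\epsilon)\rceil$ refinement steps with $b=\lceil2\kappa(R)\rceil$.
4. Perform one refinement step with $b=\lceil(3+2\epsilon)\kappa(R)/\eta\rceil$, and return $\hat f=Lc$.

The subspaces $U$ depend only on the sample points. All points can therefore be chosen before any data is seen, and $\hat f$ is linear in the data.

**Theorem 4.5 (Sample complexity of DCS).** *For all $\epsilon\ge0$ and $\eta>0$, Algorithm 1 is $(\epsilon+\eta)$-accurate, and its number of samples always satisfies*

$$m\lesssim\kappa(R)\Big(\frac{1+\epsilon}\eta+\log(2+\epsilon)\,\log\frac{2n}{\kappa(R)}\Big).$$

### 4.3 Nonlinear approximation spaces

We say that a finite-dimensional subspace $\mathbb V\ne\{0\}$ of $\mathbb H_0$ is *tangent* to a set $\mathbb F$ at $f_0\in\mathbb F$ if $\operatorname{dist}(f_0+tv,\mathbb F)=o(t)$ as $t\downarrow0$, for every $v\in\mathbb V$. Examples are the range of the Jacobian of a generative model and the span of the last hidden layer of a neural network.

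**Corollary 4.6.**

*(i) Let $\mathbb F$ be closed and convex, with $\mathbb V=\operatorname{span}(\mathbb F-\mathbb F)$ of finite positive dimension. Then Theorem 2.5 holds for $\mathbb F$, with $n$, $p$, $\kappa$ and $\kappa_\epsilon$ computed for $\mathbb V$, except that the learner need not be linear.*

*(ii) If $\mathbb F$ is any set and $\mathbb V$ is tangent to it at some point, then $m^\star(\epsilon)\ge\kappa_{1+\epsilon}(\mathbb V)/(1+\epsilon)$.*

The refinement step also applies to sparse regression. Let $L:\mathbb R^N\to\mathbb H_0$ be an isometry, let $1\le s\le N/2$, and let $\mathbb F=\{Lc: c\text{ is }s\text{-sparse}\}$. As in [1], let $K(\mathbb F)(\theta)$ be the maximum of $\|L(\theta)c\|^2$ over $s$-sparse unit vectors $c$, and let $\kappa(\mathbb F)$ be its integral.

**Theorem 4.7 (Sparse regression).** *For $0<\epsilon,\delta\le1$, one can use*

$$m\lesssim\kappa(\mathbb F)\log(2N)\big(1/\epsilon+\log(1/\delta)\big)$$

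*independent samples from $K(\mathbb F)\,\mathrm d\rho/\kappa(\mathbb F)$ to compute a $2s$-sparse vector $\hat c$ such that, for every $y\in\mathbb H$,*

$$\mathbb E\|y-L\hat c\|^2\le(1+\epsilon)\operatorname{dist}(y,\mathbb F)^2+\delta\|y\|^2.$$

The general bound in [1] contains an additional factor $s$, and [1, App. A.4] asks whether it can be avoided for arbitrary data. Theorem 4.7 avoids it for the error in expectation. It does not assert a restricted isometry property.

## 5 Conclusions, limitations and future work

For linear and convex approximation spaces, one convex program determines the sample complexity of active learning with arbitrary data. The program supplies the sampling measure and the estimator, and its dual supplies the hard data source.

We note four limitations. First, the upper and lower bounds can differ by a factor $\log(2p)$. By Proposition 3.4, closing this gap for each problem requires information beyond $\kappa_\epsilon$. The gap also widens as $\epsilon\to\infty$.

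Second, the lower bounds concern learners that tolerate arbitrary square-integrable perturbations of the data. Fewer samples may suffice if the data is known to satisfy exact constraints, as a noiseless gradient field does.

Third, we have not studied how to compute good duals for large problems, and we report no numerical experiments.

Finally, our upper and lower bounds need not match for nonconvex classes. A characterization for such classes with vector-valued data remains open.

## A Further literature and discussion

### A.1 Scalar data

For scalar data, CS coincides with leverage score sampling; see [3] for a survey. The logarithm in the bound of [8] was removed in [7, 10] by spectral sparsification, and [7] proves a worst-case lower bound of order $n/\epsilon$. For $p=1$, Algorithm 1 gives an elementary proof of the $O(n/\epsilon)$ bound. Designs for arbitrary random scalar responses are studied in [9]. Constrained scalar regression is treated in [12], which also uses the projection step in the proof of Corollary 4.6(i).

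### A.2 Vector-valued data

The closest works are [1] and its sequel [2]. They give sufficient conditions for (1.1) in terms of the Christoffel function, or variation, of the model class itself. We know of no earlier lower bound for their general setting beyond counting dimensions. Gradient data is analyzed in [4], where it gives a stronger error norm at the same asymptotic sample complexity. Sparse recovery from blocks of measurements is studied in [6], under different coherence conditions.

Learning a matrix from matrix-vector products is a particular vector-valued problem. Amsel et al. [5] showed that combining left and right products can give a polynomial saving. Musco and Ramesh [17] characterized the query complexity for each fixed sparsity pattern up to a factor $\log(\text{dimension})/\epsilon$. Their removal of rows and columns in rounds is similar in spirit to our reduction step. Their measurements are exact, so their results and ours do not imply one another.

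### A.3 Origins of the techniques

Repeatedly estimating a residual from fresh samples is the idea behind multilevel Monte Carlo approximation [16], the golfing scheme [13] and optimally sampled gradient descent [14]. Redrawing points until a stability test is passed appears in [15]. Retaining $2s$ coefficients to obtain a $1/\epsilon$ rate is from [18]. Lemma 4.1 is related to Elfving's theorem [11] and its multiresponse extension [19], which concern a correctly specified model with known noise covariance. Gaussian priors are a standard tool for lower bounds against adaptive methods [20]. Proposition 3.4 adapts the standard integrality gap example for set cover.

## B Proofs for the examples

### B.1 Gradient-augmented data

*Proof of Theorem 3.1.* We prove that

$$\kappa_{\epsilon_*-\sigma}(\mathbb F)\gtrsim_\sigma n,\qquad \kappa_{\epsilon_*+\sigma/2}(\mathbb F)\lesssim_\sigma n/d. \tag{B.1}$$

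Since $p\le d+1$ and $1/2\le\epsilon_*<1$, all the claims then follow from (2.2), Theorem 2.5 and Theorem 4.5 with $\eta=\sigma/2$.

By (2.2), we may assume that $d$ exceeds a constant depending on $\sigma$. All $o(1)$ terms below are uniform in $k\ge d$. Write $r=|\theta|$, and let $\partial_r$ and $\nabla_{\mathrm{tan}}$ be the radial derivative and the tangential gradient.

We will use one counting fact twice. If $\nu$ is uniform on $\{\nu\in\mathbb N_0^d:|\nu|\le k\}$ and $\nu_0=k-|\nu|$, then by symmetry

$$\mathbb E\nu_0=\dots=\mathbb E\nu_d=k/(d+1). \tag{B.2}$$

*Step 1: the lower bound.* Let $T(\theta)$ be $L(\theta)$ followed by the orthogonal projection onto the radial direction $(0,\theta/r)$. Write $\|T\|_2^2=\phi n$, so that $\|L-T\|_2^2=(1-\phi)n$. Since $T(\theta)$ has rank at most one, its nuclear and Hilbert–Schmidt norms agree. Hence every $\epsilon$-dual satisfies

$$n=\operatorname{tr}(R^*T)+\operatorname{tr}(R^*(L-T))\le\sqrt{\kappa(R)\,n}+n\sqrt{(1+\epsilon)(1-\phi)}. \tag{B.3}$$

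Let $\Psi_\nu$ be the tensor Hermite polynomials, orthonormal in $L^2_\rho$, and put $j=|\nu|$. The functions $\Psi_\nu/\sqrt{1+j}$ give an orthonormal basis of $\mathbb F$. The univariate identities $\psi_a'=\sqrt a\,\psi_{a-1}$ and $x\psi_a=\sqrt{a+1}\,\psi_{a+1}+\sqrt a\,\psi_{a-1}$ give

$$\int r\,\Psi_\nu\,\partial_r\Psi_\nu\,\mathrm d\rho=j,\qquad\int r^2\Psi_\nu^2\,\mathrm d\rho=2j+d.$$

By the Cauchy–Schwarz inequality, $\phi$ is at least the average over $\nu$ of $j^2/((2j+d)(j+1))$. By (B.2) and Markov's inequality, $j\ge(1-d^{-1/2})k$ for all but a fraction $d^{-1/2}$ of the indices. Therefore, as $d\to\infty$,

$$1-\phi\le\frac{k+d}{2k+d}+o(1)=\frac1{1+\epsilon_*}+o(1).$$

For $\epsilon=\epsilon_*-\sigma$, this gives $(1+\epsilon)(1-\phi)\le1-\sigma/2+o(1)$. The first part of (B.1) now follows from (B.3).

*Step 2: splitting the space.* The polynomials of degree at most $k$ form the direct sum of the spaces $r^{2i}\mathcal H_\ell$ with $\ell+2i\le k$, where $\mathcal H_\ell$ consists of the homogeneous harmonic polynomials of degree $\ell$. Fix a small $\zeta>0$. Let $\mathbb F_{\rm lo}$ correspond to the terms with $\ell<(1-\zeta)k$, and $\mathbb F_{\rm hi}$ to the others.

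The dimension of $\mathcal H_\ell$ is the number of multi-indices of degree $\ell$ with first entry at most one. We can thus index a basis adapted to this decomposition by $|\nu|\le k$, with $i=\lfloor\nu_1/2\rfloor$ and $\ell=|\nu|-2i$. Then $k-\ell\le\nu_0+\nu_1$, so (B.2) and Markov's inequality give

$$\dim\mathbb F_{\rm lo}\le\frac{2n}{\zeta(d+1)}. \tag{B.4}$$

*Step 3: tangential energy.* Let $(f,\nabla f)\in\mathbb F_{\rm hi}$ with $\int f^2\,\mathrm d\rho=1$. Put $\ell_0=(1-\zeta)k$ and $x=\int f^2r^{-2}\,\mathrm d\rho$. The eigenvalues of the spherical Laplacian give

$$\int|\nabla_{\rm tan}f|^2\,\mathrm d\rho\ge\ell_0(\ell_0+d-2)\,x. \tag{B.5}$$

Let $g=(2\pi)^{-d/4}e^{-r^2/4}f$. Integration by parts gives

$$\int\Big(|\nabla g|^2+\frac{r^2g^2}4\Big)\mathrm d\theta=\int|\nabla f|^2\,\mathrm d\rho+\frac d2\le k+\frac d2 .$$

We bound the left side from below in three parts. The tangential part is bounded by (B.5). Hardy's inequality gives $\int|\partial_rg|^2\,\mathrm d\theta\ge(d-2)^2x/4$. The Cauchy–Schwarz inequality gives $\int r^2g^2\,\mathrm d\theta\ge1/x$. With $a=\ell_0+d/2-1$, we obtain

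$$a^2x+\frac1{4x}\le k+\frac d2 .$$

Thus $z=2ax$ satisfies $z+1/z\le2+o(1)$ as $\zeta\to0$ and $d\to\infty$, and so $z=1+o(1)$. Since $\|f\|^2_{H^1_\rho}\le k+1$, (B.5) yields

$$\int|\nabla_{\rm tan}f|^2\,\mathrm d\rho\ge\lambda\|f\|_{H^1_\rho}^2,\qquad\lambda=\frac{1-o(1)}{1+\epsilon_*}. \tag{B.6}$$

Choose $\zeta$ small and $d$ large, depending only on $\sigma$, so that (B.6) holds with $\lambda=1/(1+\epsilon_*+\sigma/2)$.

*Step 4: the dual.* Let $\Pi$ be the pointwise orthogonal projection onto the tangential gradient directions. Let $P_{\rm lo}$ and $P_{\rm hi}$ be the projections in $\mathbb R^n$ corresponding to the splitting, and set $V=LP_{\rm lo}+\Pi LP_{\rm hi}$. Terms with different $\ell$ are orthogonal for both $\langle\cdot,\cdot\rangle$ and $\langle\Pi\,\cdot,\cdot\rangle$. Hence, by (B.6),

$$W:=V^*V=L^*V=P_{\rm lo}+P_{\rm hi}L^*\Pi LP_{\rm hi}\succeq\lambda I.$$

The map $R=VW^{-1}$ satisfies $R^*L=I$ and $R^*R=W^{-1}$. It is therefore an $(\epsilon_*+\sigma/2)$-dual.

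For $\theta\ne0$, the operator $\Pi(\theta)L(\theta)L(\theta)^*\Pi(\theta)$ commutes with every orthogonal transformation of $\mathbb R^d$ that fixes $\theta$. It is thus a multiple of the identity on the $(d-1)$-dimensional tangent space. It follows that $\kappa(\Pi L)=\|\Pi L\|_2^2/(d-1)\le n/(d-1)$. Using (B.4), we conclude that

$$\kappa(R)\le2\lambda^{-2}\Big(\dim\mathbb F_{\rm lo}+\frac n{d-1}\Big)\lesssim_\sigma\frac nd.\qquad\square$$

### B.2 The remaining examples

Below, $e_i$ denotes the $i$th coordinate vector.

*Proof of Proposition 3.2.* Let $D=\{0,\dots,n\}$ with counting measure and $\mathbb Y=\mathbb R^n$. Set

$$L(0)=\frac{I}{\sqrt{1+\epsilon}},\qquad L(i)=\sqrt{\frac{\epsilon}{1+\epsilon}}\,e_ie_i^*\quad(i\ge1).$$

The map given by $R(0)=\sqrt{1+\epsilon}\,I$ and $R(i)=0$ for $i\ge1$ is an $\epsilon$-dual. Let $\hat c$ be $\sqrt{1+\epsilon}$ times the average of $b$ samples at $0$. Its mean is $R^*y$. As an estimate of $L^*y$, its squared bias is at most $\epsilon\operatorname{dist}(y,\mathbb F)^2$. Its variance is at most $(1+\epsilon)\operatorname{dist}(y,\mathbb H_0)^2/b$. Taking $b=\lceil1+1/\epsilon\rceil$ gives a $2\epsilon$-accurate learner.

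CS selects the point $0$ with probability $1/(1+\epsilon n)$. If $m\le\epsilon n/2$, it misses this point with probability at least $1/2$, and then observes fewer than $n$ coefficients. $\square$

*Proof of Proposition 3.3.* Let $k=n-1$, let $\rho$ be the uniform probability measure on $\{1,\dots,k\}$, and let $\mathbb Y=\mathbb R^k\times\mathbb R$. Let $\mathbb F$ consist of the functions

$$f_{v,t}(i)=(v,\ t+\sqrt k\,v_i),\qquad v\in\mathbb R^k,\ t\in\mathbb R.$$

We have $\|f_{v,t}\|^2=2\|v\|^2+t^2+2tk^{-1/2}\sum_iv_i$, which lies between $\frac13(\|v\|^2+t^2)$ and $3(\|v\|^2+t^2)$.

Sample at independent uniform points $i$ and $j$. Let $\hat v$ be the first component of the sample at $i$. Let $\hat t$ be the second component of the sample at $j$, minus $\sqrt k\,\hat v_j$. This linear rule is exact on $\mathbb F$. Applied to any source $z=(z_1,z_2)$, it gives $\mathbb E\|\hat v\|^2=\|z_1\|^2$ and $\mathbb E\hat t^2\le2\|z\|^2$. Taking $z=y-Py$ shows that it is $9$-accurate.

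Now let $y(i)=(e_i,0)$, so that $\operatorname{dist}(y,\mathbb F)\le\|y\|=1$. After merging repeated points, write the weights in (1.1) as a probability vector $w\in\mathbb R^k$ with at most $m$ nonzero entries. Up to an additive constant, the objective is

$$\|v-w\|^2+\sum_iw_i(t+\sqrt k\,v_i)^2.$$

Minimizing over $v$ leaves $k^{-1}\sum_ia_i(t+\sqrt k\,w_i)^2$, where $a_i=kw_i/(1+kw_i)$. Since $a_i$ increases with $w_i$, Chebyshev's sum inequality on the support of $w$ gives

$$|\hat t|=\sqrt k\,\frac{\sum_ia_iw_i}{\sum_ia_i}\ge\frac{\sqrt k}m.$$

Hence $\|y-\hat f\|\ge\|\hat f\|-1\ge\sqrt{k/3}/m-1$. $\square$

*Proof of Proposition 3.4.* Let $D=\{1,\dots,r\}\times\mathbb Z_2^k$, with mass $2^{-k}$ at each point. Index the coefficients by pairs $(j,v)$, where $j\le r$ and $0\ne v\in\mathbb Z_2^k$. Set

$$L(j,\theta)c=\sqrt2\,\big(c_{j,v}\,\mathbf 1\{v\cdot\theta=1\}\big)_{v\ne0}.$$

Then $L$ is an isometry, $p=2^{k-1}$, $\kappa(\mathbb F)\le2r$ and $n/p\ge r$.

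Let $y=Lc$ with $c$ standard Gaussian. An $\epsilon$-accurate learner must recover $c$ almost surely, so it must observe every coefficient. If it takes fewer than $k$ samples with first coordinate $j$, then some $v\ne0$ is orthogonal to all of them, and $c_{j,v}$ is not observed. It therefore takes at least $rk$ samples almost surely. $\square$

## C Proofs of the theoretical results

We regard the linear maps $\mathbb R^n\to\mathbb H_0$ as a Hilbert space with inner product $\langle A,T\rangle=\operatorname{tr}(A^*T)$. Since $\|A\|_2^2/n\le\kappa(A)\le\|A\|_2^2$, the function $\kappa(\cdot)^{1/2}$ is an equivalent norm on this space. The $\epsilon$-duals form the closed, bounded, convex set

$$\mathcal D_\epsilon=\{L+B:\ L^*B=0,\ \|B\|^2\le\epsilon\}.$$

This set is weakly compact, so the minimum in Definition 2.4 is attained. The upper bounds in (2.2) follow from $L\in\mathcal D_\epsilon$. The lower bound follows from

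$$n=\int_D\operatorname{tr}(R(\theta)^*L(\theta))\,\mathrm d\rho\le\int_D\|R(\theta)\|\sqrt p\,\|L(\theta)\|_2\,\mathrm d\rho\le\sqrt{\kappa(R)\,p\,n}.$$

### C.1 Lower bounds

*Proof of Lemma 4.1.* The closed convex set $\mathcal C=\{A:\kappa(A)\le\epsilon m\}$ is disjoint from the weakly compact convex set $\mathcal D_\epsilon$. Hence there is a $T\ne0$ with $\langle A,T\rangle<\langle R,T\rangle$ for all $A\in\mathcal C$ and $R\in\mathcal D_\epsilon$.

Take the polar decompositions $T(\theta)=V(\theta)|T(\theta)|$ and $T_\perp=W|T_\perp|$, where $|T|=(T^*T)^{1/2}$. Choose

$$A(\theta)=\sqrt{\epsilon m}\,\frac{\|T(\theta)\|_1}{\tau(T)}\,V(\theta),\qquad R=L-\sqrt\epsilon\,W.$$

Then $A\in\mathcal C$. Also $R\in\mathcal D_\epsilon$, because the range of $W$ is orthogonal to $\mathbb F$. Finally,

$$\langle A,T\rangle=\sqrt{\epsilon m}\,\tau(T),\qquad\langle R,T\rangle=\operatorname{tr}(L^*T)-\sqrt\epsilon\,\|T_\perp\|_1 .$$

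This gives (4.1). $\square$

*Proof of Theorem 4.2.* Take $T$ from Lemma 4.1, with $T(\theta)=V(\theta)|T(\theta)|$ defined for every $\theta$. Write

$$M=L^*T,\qquad\tau=\tau(T),\qquad h=\|T_\perp\|_1+\sqrt m\,\tau.$$

Then $\operatorname{tr}M>\sqrt\epsilon\,h>0$. We can therefore fix $\zeta>0$ such that

$$\gamma:=\frac{(\operatorname{tr}M)^2}{h+n\zeta}-\epsilon h>0.$$

*The source.* Let $u\in\mathbb R^n$ be a centered Gaussian vector with inverse covariance $\Lambda_0=|T_\perp|+\zeta I$. Let $g:[0,1]\to\mathbb R^n$ be a measurable map with the standard Gaussian distribution. Define

$$y(\theta,\omega)=T(\theta)u+\xi(\theta,\omega),\qquad\xi(\theta,\omega)=\Big(\frac{\sqrt m\,\|T(\theta)\|_1}{\tau}\Big)^{1/2}V(\theta)|T(\theta)|^{1/2}g(\omega).$$

The covariance $N(\theta)$ of the noise at $\theta$ has trace $\sqrt m\,\|T(\theta)\|_1^2/\tau$, so $\|\xi\|^2=\sqrt m\,\tau$. Since $\xi$ has mean zero in $\omega$, it is orthogonal to $\mathbb H_0$. Hence $Py=LMu$, and

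$$\mathbb E\operatorname{dist}(y,\mathbb F)^2=\operatorname{tr}\big(|T_\perp|^2\Lambda_0^{-1}\big)+\sqrt m\,\tau\le h. \tag{C.1}$$

*The posterior.* The operators $N(\theta)$ and $T(\theta)$ have the same range. Relative to the case $u=0$, a sample $z$ at $\theta$ therefore has likelihood

$$\exp\Big(\langle u,T(\theta)^*N(\theta)^\dagger z\rangle-\tfrac12\langle u,\mathcal I(\theta)u\rangle\Big),$$

where $\dagger$ denotes the pseudoinverse and

$$\mathcal I(\theta)=T(\theta)^*N(\theta)^\dagger T(\theta)=\frac{\tau}{\sqrt m}\cdot\frac{|T(\theta)|}{\|T(\theta)\|_1}.$$

Here $\mathcal I(\theta)=0$ if $T(\theta)=0$. In all cases, $\operatorname{tr}\mathcal I(\theta)\le\tau/\sqrt m$.

Condition on the learner's internal randomness. Its sample points $\theta_i$ and its decision to stop are then functions of earlier samples, so the likelihood of a complete run is the product of the factors above. Given the run, $u$ is thus Gaussian with inverse covariance $\Lambda=\Lambda_0+\sum_i\mathcal I(\theta_i)$. The expected number of samples is at most $m$, so

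$$\mathbb E\operatorname{tr}\Lambda\le\|T_\perp\|_1+n\zeta+\sqrt m\,\tau=h+n\zeta.$$

*The error.* Given the run, the mean squared error of any estimate of $Mu$ is at least $\operatorname{tr}(M\Lambda^{-1}M^*)$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}M)^2\le\|M\Lambda^{-1/2}\|_2^2\,\|\Lambda^{1/2}\|_2^2=\operatorname{tr}(M\Lambda^{-1}M^*)\operatorname{tr}\Lambda.$$

Jensen's inequality now gives

$$\mathbb E\|\hat f-Py\|^2\ge\frac{(\operatorname{tr}M)^2}{\mathbb E\operatorname{tr}\Lambda}\ge\epsilon h+\gamma.$$

Together with (C.1), this proves the theorem. $\square$

**Remark C.1 (Guarantees in probability).** The same source shows that a learner that always takes at most $m<\kappa_\epsilon/\epsilon$ samples cannot achieve $\|y-\hat f\|^2\le(1+\epsilon/200)\operatorname{dist}(y,\mathbb F)^2$ with probability $1/2$ for every $y$. Indeed, given the run, the error $X=\hat f-Py$ is Gaussian, and its covariance has trace $v\ge\epsilon h$. Thus $\mathbb Ee^{-t\|X\|^2}\le(1+2tv)^{-1/2}$ for $t>0$. Taking $t=25/v$ gives $\mathbb P(\|X\|^2\le\epsilon h/50)\le\sqrt{e/51}<1/4$. On the other hand, $\mathbb P(\operatorname{dist}(y,\mathbb F)^2>4h)\le1/4$ by (C.1).

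*Proof of Proposition 4.3.* We may assume that the learner never samples the same point twice. We show that it is then $(1+\epsilon)$-accurate on all of $\mathbb H$, and $\epsilon$-accurate if $\rho$ has no atoms, with the same bound $m$. The result then follows from Theorem 4.2.

Fix $y\in\mathbb H$ and write $\Delta=\operatorname{dist}(y,\mathbb F)$. Let $\mathcal P_j$ be a refining sequence of finite measurable partitions of $D$ that separates points. Define a random deterministic source by $y_j(\theta)=y(\theta,\omega_E)$ for $\theta\in E\in\mathcal P_j$, where the $\omega_E$ are independent and uniform.

We have $\mathbb E\|y_j\|^2=\|y\|^2$ and $\mathbb EPy_j=Py$. With $v_j=\mathbb E\|Py_j-Py\|^2$, this gives $\mathbb E\operatorname{dist}(y_j,\mathbb F)^2=\Delta^2-v_j$. The output $\hat f_j$ on $y_j$ therefore satisfies

$$\big(\mathbb E\|\hat f_j-Py\|^2\big)^{1/2}\le\sqrt{\epsilon(\Delta^2-v_j)}+\sqrt{v_j}\le\sqrt{1+\epsilon}\,\Delta. \tag{C.2}$$

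Independence and the Cauchy–Schwarz inequality give

$$v_j\le\|y\|^2\max_{E\in\mathcal P_j}\int_EK(L)\,\mathrm d\rho .$$

If $\rho$ has no atoms, this tends to zero, and the middle expression in (C.2) tends to $\sqrt\epsilon\,\Delta$.

Couple the runs on $y$ and $y_j$ so that they agree until a cell of $\mathcal P_j$ is visited for the second time. Distinct points are eventually separated, so each finite part of the run on $y$ is reproduced for all large $j$. By Fatou's lemma, the run on $y$ takes at most $m$ samples in expectation, and in particular stops almost surely. A second application of Fatou's lemma transfers the error bounds to $y$. $\square$

### C.2 Upper bounds

*Proof of Lemma 4.4.* Consider a reduction step. Since $R_U^*L_U$ is the identity on $U$, applying (4.3) to an orthonormal basis of $LU$ gives $\mathbb E\|G-I\|_2^2\le q\dim U$. Each batch is thus accepted with probability at least $1/2$. Every unit vector $v\in U'$ satisfies $\|(G-I)v\|\ge1/2$, so

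$$\dim U'\le4\|G-I\|_2^2\le8q\dim U.$$

Write $y-Lc=Lu+z$, with $u\in U$ and $z\perp LU$. Let $P_{U'}$ be the orthogonal projection onto $U'$. We have $\|G^\ddagger\|\le2$ and $G^\ddagger G=I-P_{U'}$. Therefore

$$y-Lc'=LP_{U'}u+z-LG^\ddagger Qz,$$

and so $\operatorname{dist}(y-Lc',LU')^2\le\|z\|^2+4\|Qz\|^2$.

Since $R_U^*z=(R_U-L_U)^*z$, (4.3) gives $\mathbb E\|Qz\|^2\le(\epsilon+q)\|z\|^2$ for an unconditioned batch. Conditioning on acceptance at most doubles this bound. This proves (4.4).

For a refinement step, (4.3) and $R^*L=I$ show that $c'$ has mean $R^*y$ and variance at most $q\|y-Lc\|^2$. The bias $R^*y-L^*y=(R-L)^*(y-Py)$ has squared norm at most $\epsilon\operatorname{dist}(y,\mathbb F)^2$. Now (4.5) follows from

$$\|y-Lc'\|^2=\operatorname{dist}(y,\mathbb F)^2+\|c'-L^*y\|^2.\qquad\square$$

*Proof of Theorem 4.5.* Write $\kappa=\kappa(R)\ge1$ and $\Delta=\operatorname{dist}(y,\mathbb F)$. We apply Lemma 4.4 at each step, conditionally on the earlier steps. Initially, $\operatorname{dist}(y-Lc,LU)=\Delta$.

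In Stage 1, $\kappa(R_U)\le\kappa$, so $q\le1/16$. Each step at least halves $\dim U$ and multiplies the mean squared distance in (4.4) by at most $2+8\epsilon$. This stage uses at most $17\kappa J$ samples and ends with $\dim U\le\kappa$.

At step $i$ of Stage 2, $\kappa(L_U)\le\dim U$, so $q\le2^{-i-5}$. The dimension falls by a factor of at least four at each step. This stage therefore uses at most

$$\sum_{i\ge0}2^{i+5}4^{-i}\kappa=64\kappa$$

samples. Since $L$ is a $0$-dual, the total amplification is at most $\prod_{i\ge0}(1+2^{-i-2})<2$. At the end $U=\{0\}$, so

$$\mathbb E\|y-Lc\|^2\le2(2+8\epsilon)^J\Delta^2.$$

In Stage 3, $q\le1/2$. Iterating (4.5) gives

$$\mathbb E\|y-Lc\|^2\le2(1+\epsilon)\Delta^2+\Delta^2=(3+2\epsilon)\Delta^2. \tag{C.3}$$

This stage uses $O(\kappa(1+J)\log(2+\epsilon))$ samples.

In Stage 4, $q\le\eta/(3+2\epsilon)$. By (4.5) and (C.3), $\mathbb E\|y-\hat f\|^2\le(1+\epsilon+\eta)\Delta^2$. Adding the four sample counts, and using $1+J\lesssim\log(2n/\kappa)$, completes the proof. $\square$

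*Proof of Theorem 2.5.* For (i), suppose that an $\epsilon$-accurate learner takes at most $m<\kappa_\epsilon/\epsilon$ samples in expectation on every source. Averaging its guarantee over the source of Theorem 4.2 gives a contradiction.

For (ii), apply Theorem 4.5 with an optimal $\epsilon$-dual and $\eta=\epsilon$, and use (2.2).

For (iii), every $\epsilon$-dual satisfies $\kappa(R-L)\le\|R-L\|_2^2\le n\epsilon$. The triangle inequality gives $\sqrt{\kappa_\epsilon}\ge\sqrt{\kappa(\mathbb F)}-\sqrt{n\epsilon}$. By (i), $\liminf_{\epsilon\to0}\epsilon\,m^\star(\epsilon)\ge\kappa(\mathbb F)$.

Conversely, run Stages 1–3 with the $0$-dual $L$. Their cost does not depend on $\epsilon$, and they give $\mathbb E\|y-Lc\|^2\le3\operatorname{dist}(y,\mathbb F)^2$. Follow them by two refinement steps of sizes

$$\lceil\kappa(\mathbb F)/\sqrt\epsilon\,\rceil\qquad\text{and}\qquad\lceil(1+3\sqrt\epsilon)\,\kappa(\mathbb F)/\epsilon\rceil.$$

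By (4.5), the factor $3$ falls to $1+3\sqrt\epsilon$ and then to $1+\epsilon$. Hence $\limsup_{\epsilon\to0}\epsilon\,m^\star(\epsilon)\le\kappa(\mathbb F)$. $\square$

### C.3 Nonlinear approximation spaces

*Proof of Corollary 4.6.* In this proof, $P$ is the orthogonal projection onto $\mathbb V$. Suppose that $\mathbb V$ is tangent to $\mathbb F$ at $f_0$, and let $y$ be a random source with $\mathbb E\|y\|^2<\infty$. Run an $\epsilon$-accurate learner for $\mathbb F$ on $f_0+ty$, and put $g_t=(\hat f-f_0)/t$. We have

$$t^{-1}\operatorname{dist}(f_0+ty,\mathbb F)\le\operatorname{dist}(y,\mathbb V)+t^{-1}\operatorname{dist}(f_0+tPy,\mathbb F).$$

The last term is at most $\|y\|$ and tends to zero with $t$. By dominated convergence,

$$\mathbb E\|y-g_t\|^2\le(1+\epsilon)\,\mathbb E\operatorname{dist}(y,\mathbb V)^2+o(1). \tag{C.4}$$

Since $\|Pg_t-Py\|\le\|y-g_t\|$, Theorem 4.2 for $\mathbb V$, with $1+\epsilon$ in place of $\epsilon$, proves (ii).

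If $\mathbb F$ is convex, take $f_0$ in its relative interior. Then $\mathbb V$ is tangent at $f_0$ and $g_t\in\mathbb V$. So (C.4) gives $\mathbb E\|g_t-Py\|^2\le\epsilon\,\mathbb E\operatorname{dist}(y,\mathbb V)^2+o(1)$. Theorem 4.2 now gives $m^\star(\epsilon)\ge\kappa_\epsilon(\mathbb V)/\epsilon$.

For the upper bounds, translate so that $\mathbb F\subseteq\mathbb V$. Let $g$ be the output of an $\epsilon$-accurate learner for $\mathbb V$. Let $\hat f$ and $f$ be the points of $\mathbb F$ nearest to $g$ and $y$, respectively. By convexity, $\langle g-\hat f,f-\hat f\rangle\le0$. Hence

$$\begin{aligned}\|y-\hat f\|^2-\|y-f\|^2&=2\langle Py-\hat f,f-\hat f\rangle-\|f-\hat f\|^2\\&\le2\langle Py-g,f-\hat f\rangle-\|f-\hat f\|^2\le\|Py-g\|^2.\end{aligned}$$

The last term has expectation at most $\epsilon\operatorname{dist}(y,\mathbb V)^2\le\epsilon\operatorname{dist}(y,\mathbb F)^2$. Thus $\hat f$ is $\epsilon$-accurate for $\mathbb F$ and uses the same samples. This proves (i). $\square$

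*Proof of Theorem 4.7.* For $x\in\mathbb R^N$, let $\|x\|_{(s)}=\max_{|S|\le s}\|x_S\|$. Define $Q$ by (4.2) with $A=L$, but with $K(\mathbb F)$ and $\kappa(\mathbb F)$ in place of $K(A)$ and $\kappa(A)$, both in the formula and in the sampling distribution. Since $\|L(\theta)^*z\|_{(s)}^2\le K(\mathbb F)(\theta)\|z\|^2$, the summands $X_i$ satisfy

$$\mathbb EX_i=L^*y,\qquad\mathbb E\|X_i\|^2_{(s)}\le\kappa(\mathbb F)\|y\|^2.$$

Fix the $X_i$, let $\varepsilon_i$ be independent random signs, and put $v_j^2=\sum_iX_{ij}^2$. The $j$th coordinate of $\sum_i\varepsilon_iX_i$ equals $v_jZ_j$, where $Z_j$ is $1$-subgaussian. We have $\mathbb E\max_jZ_j^2\lesssim\log(2N)$ and $\|v\|_{(s)}^2\le\sum_i\|X_i\|_{(s)}^2$. Symmetrization therefore gives

$$\mathbb E\|Qy-L^*y\|^2_{(s)}\lesssim\frac{\kappa(\mathbb F)\log(2N)}b\|y\|^2. \tag{C.5}$$

Let $H$ retain the $2s$ largest entries of a vector in absolute value. Let $x=L^*y$, and let $S$ index its $s$ largest entries. For $z=x+h$, let $S'$ index the entries of $z$ retained by $H$. Since $|S'\setminus S|\ge2|S\setminus S'|$, we have $\|z_{S\setminus S'}\|\le\|z_{S'\setminus S}\|/\sqrt2$. It follows that

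$$\|x_{S\setminus S'}\|\le\|x_{S'\setminus S}\|/\sqrt2+2\|h\|_{(s)}.$$

Squaring gives $\|x_{S\setminus S'}\|^2\le\|x_{S'\setminus S}\|^2+8\|h\|_{(s)}^2$. Therefore

$$\|Hz-x\|^2=\|h_{S'}\|^2+\|x_{(S')^c}\|^2\le\|x_{S^c}\|^2+10\|h\|_{(s)}^2. \tag{C.6}$$

Starting from $c=0$, iterate $c'=H(c+Q(y-Lc))$ with fresh batches. We have $\operatorname{dist}(y,\mathbb F)^2=\|y-Lx\|^2+\|x_{S^c}\|^2$. Applying (C.5) to $y-Lc$ and then using (C.6) gives

$$\mathbb E\|y-Lc'\|^2\le\operatorname{dist}(y,\mathbb F)^2+q\,\mathbb E\|y-Lc\|^2,\qquad q\lesssim\frac{\kappa(\mathbb F)\log(2N)}b.$$

Take $\lceil\log_2(1/\delta)\rceil$ steps with $b$ large enough that $q\le1/2$. The mean squared error is then at most $2\operatorname{dist}(y,\mathbb F)^2+\delta\|y\|^2$. One further step with $q\le\epsilon/2$ completes the proof. $\square$
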